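# A Direct-Sum Theorem for Non-Convex Stochastic Optimization under General Noise Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the distribution of the gradient noise determines the number of queries needed to find an $\varepsilon$-stationary point of a $\beta$-smooth function with initial gap $\Delta$. The dimension is unrestricted, the confidence level is constant, and the noise law may vary with the query point inside a prescribed class. We assume only that the class is closed under linear contractions, that it is closed under concatenating $m$ independent vectors and rescaling by $m^{-1/p}$ for some $p\in(0,2]$, and that it contains a law with a density. We prove that the minimax complexity over all randomized algorithms is then of order $\beta\Delta/\varepsilon^2$ times the number of samples needed to estimate a single vector under the same noise. The estimation accuracies in the upper and lower bounds agree up to a constant when $p=2$, and up to a power of a logarithm otherwise. No moment, symmetry or unbiasedness condition is required. The same method gives complexities without logarithmic loss in two cases: centered noise whose norm is dominated, in the increasing convex order, by an arbitrary integrable variable, and nearly symmetric noise. In the second case, a centered perturbation with an arbitrarily small fixed bound, allowed to depend on a symmetric noise with a moment of order $b<2$, raises the complexity from $\varepsilon^{-4}$ to $\varepsilon^{-3-2/b}$.

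## 1 Introduction

The theory of non-convex stochastic optimization has been built one noise assumption at a time. Exact gradients give a point with $\|\nabla f(x)\|\le\varepsilon$ in $\Theta(\varepsilon^{-2})$ queries [2]. Bounded variance leads to $\Theta(\varepsilon^{-4})$ [3, 4], and a moment of order $b\in(1,2)$ leads to $\Theta(\varepsilon^{-(3b-2)/(b-1)})$ [5]. Scaman and Malherbe [1] sought a single analysis for all such assumptions. They bounded the error of stochastic gradient descent (SGD) through *biased expectations* of the noise, which covers bounded, sub-Gaussian and heavy-tailed noise together. Their results are upper bounds for one algorithm, and that algorithm is now known to be suboptimal under heavy tails [6]. This leaves open the question behind their work: *which property of the noise determines the complexity of the problem?*

We show that, for a broad family of noise classes, the answer is the sample complexity $n^*(\varepsilon)$ of a location estimation problem that involves no optimization. Informally,
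$$
\text{minimax number of queries}\ \approx\ \frac{\beta\Delta}{\varepsilon^2}\times n^*(\varepsilon). \tag{1}
$$
This is a direct-sum statement: noisy optimization costs as much as $\beta\Delta/\varepsilon^2$ separate estimation problems.

We make three contributions. First, for any class closed under linear contractions, we turn an arbitrary estimator into an optimization algorithm with no logarithmic overhead. Second, we prove the converse against all randomized algorithms when the class is also closed under rescaled concatenation and contains a law with a density. This establishes Eq. (1) in unrestricted dimension, up to a constant or polylogarithmic change in the argument of $n^*$. The proof needs no description of the noise or of its hard instances. Third, we compute sharp complexities for two families of noise classes.

Section 2 defines noise classes and the estimation problem. Section 3 states the main result, and Section 4 gives the applications. The Supplementary Material contains all proofs.

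**Related work.** Lower bounds for stationary points rest on the zero-chains of Carmon et al. [2]. Arjevani et al. [4] made these chains stochastic by hiding each new coordinate behind a Bernoulli variable. The same oracle gives the lower bounds under a moment of order $b$ [5, 7], including for all randomized algorithms [8]. Clipping and normalization attain these bounds [5, 7, 9]. These arguments use one specific, highly skewed noise, so they do not apply to a class that excludes it. We keep the chain structure but make each link an arbitrary estimation problem. Gated chains of subproblems also appear in recent lower bounds for exact oracles [10].

Under symmetric heavy-tailed noise, nonlinear variants of SGD reach $\varepsilon^{-4}$ up to logarithms [11]. Upper bounds under limited asymmetry appear in [12, 13]. We claim no priority for the rate of any classical class, such as bounded, Gaussian or symmetric noise. Those rates are special cases of our results.

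The closest work in spirit is that of Scaman et al. [14], who relate minimax excess risk to gradient estimation for strongly convex and Polyak–Łojasiewicz objectives. Their lower bound embeds one estimation problem in a quadratic, while their upper bound for i.i.d. oracles solves many. In the non-convex setting, we show that the repetition is necessary.

**Notations.** Norms are Euclidean for vectors and spectral for matrices. We write $X\in\mathcal N_d$ when the law of $X$ belongs to $\mathcal N_d$. The biased expectation of [1] is $\mu_s(Y)=s^{-1}\ln\mathbb E[e^{sY}]$, with $\mu_0(Y)=\mathbb E[Y]$ and $\mu_\infty(Y)=\operatorname{ess\,sup}Y$. The letters $c,C$ denote positive universal constants that may change between occurrences. Our $\varepsilon$ bounds the gradient norm, whereas in [1] it bounds its square. Algorithms and estimators are measurable.

## 2 Local estimation: a measure of difficulty for noise classes

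We identify an assumption on the noise with the set of laws that satisfy it.

**Definition 1** (Noise class). *A noise class is a sequence $\mathcal N=(\mathcal N_d)_{d\ge1}$ of non-empty sets of probability laws on $\mathbb R^d$ with the following property. If $X\in\mathcal N_d$ and $A:\mathbb R^d\to\mathbb R^{d'}$ is linear with $\|A\|\le1$, then $AX\in\mathcal N_{d'}$.*

Thus rotating, projecting or shrinking an admissible noise keeps it admissible. The next property describes how independent noises combine.

**Definition 2** (Type). *A noise class has type $p\in(0,2]$ if, for all $m,d$ and all independent $X_1,\dots,X_m\in\mathcal N_d$, we have $m^{-1/p}(X_1,\dots,X_m)\in\mathcal N_{md}$.*

Table 1 lists examples. Its first row contains bounded variance, sub-Gaussian and bounded noise, with or without bias. Its last row is the heavy-tail assumption of [1].

**Table 1:** Examples of noise classes. Each contains a law with a density.

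| Condition on the noise | Type |
|---|---|
| $\mu_s(\lVert X\rVert^2)\le\sigma^2$ for a given $s\in[0,\infty]$, and $\lVert\mathbb E X\rVert\le B$ | $2$ |
| Centered Gaussian, or centered log-concave, with $\mathbb E\lVert X\rVert^2\le\sigma^2$ | $2$ |
| Centered, $\mathbb E\lVert X\rVert^b\le\sigma^b$, $b\ge1$ | $\min\{b,2\}$ |
| Symmetric, $\mathbb E\lVert X\rVert^b\le\sigma^b$, $b>0$ | $\min\{b,2\}$ |
| Centered, $\mu_{-s}(\lVert X\rVert^2)\le a s^{(b-2)/2}$ for $0<s\le s_0$, $b\in(1,2]$ | $b$ |

The relevant statistical task is to reduce the uncertainty about a vector by a fixed factor.

**Definition 3** (Local estimation complexity). *For $r>0$, let $n^*(r)$ be the smallest integer $n$ such that, in every dimension $d$, some estimator $\hat\theta$ satisfies*
$$
\mathbb E\big\|\hat\theta(\theta+X_1,\dots,\theta+X_n)-\theta\big\|^2\le (r/24)^2
$$
*whenever $\|\theta\|\le r$ and the $X_i$ are i.i.d. with an unknown law in $\mathcal N_d$. If there is no such integer, $n^*(r)=\infty$.*

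An estimator at one scale works at all larger scales. Its confidence can be raised by the majority rule of Nemirovski and Yudin [15].

**Proposition 4** (Refinement). *For any noise class, $n^*$ is non-increasing and at least $1$. Suppose that $n^*(r)<\infty$, and let $r'\ge r$ and $k\ge1$. There is a procedure that takes a point $z$ and $k\,n^*(r)$ i.i.d. noisy observations of $\theta$, and has the following guarantee. If $\|z-\theta\|\le r'$, its output is within $r'/4$ of $\theta$ with probability at least $1-e^{-k/8}$.*

We write $\mathrm{Refine}(x,z,r',k)$ for this procedure applied to fresh noisy gradients at $x$.

## 3 Minimax analysis of non-convex stochastic optimization

**Setup.** The objective $f:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient and satisfies $f(0)-\inf f\le\Delta$. An oracle is a measurable kernel $x\mapsto\nu_x\in\mathcal N_d$. A query $x_t$ returns $G_t=\nabla f(x_t)+X_t$, where $X_t$ has law $\nu_{x_t}$ conditionally on the past. The algorithm knows $\beta,\Delta,d$ and $\mathcal N$, and it may be randomized and query any points.

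The minimax complexity $T^*(\varepsilon)$ is the smallest $T$ with the following property. In every dimension, some algorithm makes at most $T$ queries and returns $\hat x$ with $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$, for all such objectives and oracles.

Our algorithm is a normalized gradient descent. A local estimator needs a good initial guess, so a single failure could invalidate all later estimates. Alg. 1 prevents this by keeping one estimate per dyadic scale. Coarse estimates are refreshed rarely and with high confidence, and they reset the finer ones.

**Algorithm 1** Normalized descent with multiscale estimation

> **Input:** radius $r$. Let $H=2^J$ be the smallest power of two with $H\ge2\beta\Delta/r^2$.
>
> 1. Set $x_0=0$, $z_{J+1}=0$ and $\eta=r/(2\beta)$.
> 2. For $t=0,\dots,H-1$:
>    - For $j=J,\dots,0$: if $2^j$ divides $t$, set $z_j\leftarrow\mathrm{Refine}(x_t,z_{j+1},2^jr,16(j+2))$.
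>    - Set $x_{t+1}=x_t-\eta z_0/\|z_0\|$, with $0/0=0$.
> 3. Return a uniformly random point among $x_0,\dots,x_{H-1}$.

The lower bound uses the following condition.

**Assumption 5.** *The noise class has type $p\in(0,2]$, and $\mathcal N_1$ contains a law with a Lebesgue density.*

**Theorem 6** (Main result). *Let $0<\varepsilon\le c\sqrt{\beta\Delta}$. For every noise class, Alg. 1 with $r=\varepsilon/8$ gives*
$$
T^*(\varepsilon)\le C\,\frac{\beta\Delta}{\varepsilon^2}\;n^*(\varepsilon/8). \tag{2}
$$
*If Assumption 5 holds and $T^*(\varepsilon)<\infty$, then*
$$
T^*(\varepsilon)\ge c\,\frac{\beta\Delta}{\varepsilon^2}\;n^*\!\Big(C_p\,\varepsilon\,\big(\ln T^*(\varepsilon)\big)^{\frac1p-\frac12}\Big), \tag{3}
$$
*where $C_p$ depends only on $p$. The logarithm disappears when $p=2$.*

Under Assumption 5, every lower bound for local estimation therefore becomes a lower bound for optimization, multiplied by $\beta\Delta/\varepsilon^2$. This includes two-point arguments in dimension one. When $n^*$ is doubling, the two bounds immediately combine into one formula.

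**Corollary 7.** *Let Assumption 5 hold and $\varepsilon\le c\sqrt{\beta\Delta}$. Suppose that $n^*(r/2)\le D\,n^*(r)<\infty$ for all $r>0$. If $p=2$, then $T^*(\varepsilon)=\Theta\big(\beta\Delta\,\varepsilon^{-2}n^*(\varepsilon)\big)$. If $p<2$, the same holds up to a factor $(\ln T^*(\varepsilon))^{(1/p-1/2)\log_2D}$. The constants depend only on $p$ and $D$.*

The proof of Eq. (3) builds a function from about $\beta\Delta/\varepsilon^2$ unknown vectors that must be located in order. Its gradient is *affine* in the next unknown vector, so each oracle answer can be produced from one noisy sample of that vector, whatever the noise law.

The difficulty is that such a function confirms correct guesses. An algorithm could then try many candidates in place of estimating. We therefore make each link a product of logarithmically many estimation problems, for which even a long list of guesses fails. This is where Assumption 5 is used.

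**Remark 8** (Batching). Alg. 1 queries only $O(\beta\Delta/\varepsilon^2)$ distinct points. For the classes of Corollary 7, the optimal number of queries is thus attained, up to the stated factors, with as few sequential steps as noiseless gradient descent.

**Remark 9** (Scope). As in [4], the hard instances have large dimension and their noise law depends on the query point. Theorem 6 does not characterize fixed dimension, a noise law common to all points, or the dependence on the confidence level. The oracle gives no function values.

## 4 Application to specific noise classes

We first give a criterion that avoids the logarithm of Eq. (3), and then apply it to two families of classes. Throughout this section, $\varepsilon\le c\sqrt{\beta\Delta}$.

### 4.1 A lower bound without logarithmic loss

Let $Z^{(k)}=k^{-1/2}(Z_1,\dots,Z_k)$, where the $Z_j$ are i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$. This vector is symmetric and has norm at most $1$.

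**Theorem 10.** *Every noise class satisfies $T^*(\varepsilon)\ge c\beta\Delta/\varepsilon^2$. Moreover, let $U,V\ge0$ be random variables with $r=\mathbb E[U]\in[C\varepsilon,\infty)$ and $I=\mathbb E[(U/V)^2]<\infty$, where $0/0=0$. Suppose that, with $Z^{(k)}$ independent of $(U,V)$,*
$$
VZ^{(k)}+(U-r)v\in\mathcal N_k\qquad\text{for all }k\ge1\text{ and }v\in\{\pm k^{-1/2}\}^k. \tag{4}
$$
*Then $T^*(\varepsilon)\ge c\,\beta\Delta\,\varepsilon^{-2}\,(1+1/I)$.*

This result does not require Assumption 5.

### 4.2 Centered noise with an arbitrary integrable tail

Let $R\ge0$ be integrable. Let $\mathcal N^R$ be the class of centered noises such that $\mathbb E\Psi(\|X\|)\le\mathbb E\Psi(R)$ for every non-decreasing convex $\Psi$. It contains every centered noise whose norm is stochastically smaller than $R$. Define
$$
n_R(\varepsilon)=\min\Big\{n\ge1:\ \mathbb E\min\Big\{R,\frac{R^2}{n\varepsilon}\Big\}\le\varepsilon\Big\}.
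$$
This truncated moment is the one used by Klass [16] to describe the size of centered sums.

**Theorem 11.** *For every integrable $R\ge0$, the class $\mathcal N^R$ satisfies*
$$
c\,\frac{\beta\Delta}{\varepsilon^2}\,n_R(C\varepsilon)\le T^*(\varepsilon)\le C\,\frac{\beta\Delta}{\varepsilon^2}\,n_R(c\varepsilon).
$$

The constants do not depend on $R$. Table 2 evaluates $n_R$ for several tails. The first and third rows recover the known exponents. The second shows that tail index $2$ costs exactly one logarithm, and the last shows that barely integrable noise has an exponential cost.

**Table 2:** The factor $n_R(\varepsilon)$ as $\varepsilon\to0$, for a fixed $R$.

| Tail of $R$ | $n_R(\varepsilon)$ |
|---|---|
| $0<\mathbb E[R^2]<\infty$ | $\Theta(\varepsilon^{-2})$ |
| $\mathbb P(R>t)=\Theta(t^{-2})$ | $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ |
| $\mathbb P(R>t)=\Theta(t^{-b})$, $1<b<2$ | $\Theta(\varepsilon^{-b/(b-1)})$ |
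| $\mathbb P(R>t)=\Theta(t^{-1}(\ln t)^{-1-a})$, $a>0$ | $\exp(\Theta(\varepsilon^{-1/a}))$ |

### 4.3 Nearly symmetric heavy-tailed noise

Symmetry removes the cost of heavy tails, but in practice it can only hold approximately. Fix $a\in(1,\infty]$, $0<b\le\min\{a,2\}$ and $0\le\tau\le\sigma$. Consider the noise class of all $X=S+W$ such that
$$
S\text{ is symmetric},\quad\mathbb E\|S\|^b\le\sigma^b,\qquad\mathbb E[W]=0,\quad(\mathbb E\|W\|^a)^{1/a}\le\tau, \tag{5}
$$
with arbitrary dependence between $S$ and $W$. For $a=\infty$, the last condition means $\|W\|\le\tau$ almost surely. Let $a'=a/(a-1)$, with $a'=1$ when $a=\infty$.

**Theorem 12.** *For the class of Eq. (5) and $\varepsilon\le\sigma$, with constants depending only on $a$ and $b$,*
$$
T^*(\varepsilon)=\Theta\left(\frac{\beta\Delta\sigma^2}{\varepsilon^4}\Big(1+\frac{\tau}{\varepsilon}\Big)^{a'(2-b)/b}\right).
$$

For $\tau=0$, the complexity is $\varepsilon^{-4}$ even when the noise has no mean. For $a=b$ and $\tau=\sigma$, the exponent is $(3b-2)/(b-1)$. In between, when $b<2$, the benefit of symmetry is fully retained down to precision $\varepsilon\approx\tau$ and no further. For a bounded perturbation ($a=\infty$) and any fixed $\tau>0$, the complexity grows as $\varepsilon^{-3-2/b}$.

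## 5 Conclusion

Under two closure properties and a mild regularity condition, the dimension-free complexity of smooth non-convex optimization is governed by a product. One factor is the noiseless complexity, and the other is the cost of estimating one vector. Finding the minimax rate for a new noise assumption of this kind thus reduces to a question about location estimation. We do not know whether a logarithmic loss is necessary for some class of type $p<2$.

## Broader impact

This is a theoretical study of query complexity, and we foresee no direct societal consequences.

# Supplementary Material

**Verification of Table 1.** Each condition is preserved by linear contractions. Centering, symmetry, Gaussianity and log-concavity are preserved by independent concatenation. Type $2$ follows from Jensen's inequality applied to $m^{-1}\sum_j\|X_j\|^2$, and the bias of the rescaled concatenation is at most $B$. Type $b<2$ follows from $(\sum_j\|X_j\|^2)^{b/2}\le\sum_j\|X_j\|^b$. For the last row, independence gives, with $\lambda=m^{-1/b}$,
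$$
\mu_{-s}\Big(\lambda^2\sum_j\|X_j\|^2\Big)=\lambda^2\sum_j\mu_{-s\lambda^2}(\|X_j\|^2)\le m\lambda^b a s^{(b-2)/2}=a s^{(b-2)/2}.
$$
Each class contains a centered Gaussian or uniform law of sufficiently small scale.

**Proof of Proposition 4.** No constant is within $r/24$ of both $r$ and $-r$, so $n^*(r)\ge1$. For $r'\ge r$, multiply the observations by $r/r'$, apply the estimator for radius $r$, and multiply the result by $r'/r$. The rescaled noise is in the class, so this solves the problem at radius $r'$. Hence $n^*$ is non-increasing.

Now split the observations into $k$ groups. In each group, subtract $z$, apply this estimator and add $z$ back. By Markov's inequality, each estimate is within $r'/12$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-k/8}$. Return the first estimate that lies within $r'/6$ of more than half of the estimates, or $z$ if there is none. On the good event such an estimate exists, and it is within $r'/6+r'/12=r'/4$ of $\theta$. ∎

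**Proof of Theorem 6, upper bound.** Assume that $n=n^*(r)$ is finite. Since $H\le4\beta\Delta/r^2$, the number of queries is at most
$$
n\sum_{j\ge0}H2^{-j}\cdot16(j+2)=96\,nH\le C\,n\,\beta\Delta/\varepsilon^2 .
$$

Write $g_t=\nabla f(x_t)$ and $r_j=2^jr$, and let $d_t$ be the direction $z_0/\|z_0\|$ used at time $t$. We always have $\|g_{t+1}-g_t\|\le\beta\eta=r/2$.

Say that a call at level $j$ *fails* if its input guess is within $r_j$ of the current gradient but its output is not within $r_j/4$. Conditionally on everything before the call, this has probability at most $\delta_j=e^{-2(j+2)}$. Fix $t$ and put $t_j=2^j\lfloor t/2^j\rfloor$. Let $E_j$ be the event that the call at level $j$ and time $t_j$ fails.

Suppose that none of $E_0,\dots,E_J$ occurs. We show by downward induction that all these calls have valid guesses, and hence accurate outputs. At the top level, $\|g_0\|\le\sqrt{2\beta\Delta}\le r_J$. At level $j<J$, the guess was computed at time $t_{j+1}\ge t_j-2^j$, so its distance to $g_{t_j}$ is at most $r_{j+1}/4+2^jr/2=r_j$.

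It follows that $\|z_0-g_t\|\le r/4$, and thus $\langle g_t,d_t\rangle\ge\|g_t\|-r/2$. In all cases, therefore,
$$
\langle g_t,d_t\rangle\ge\|g_t\|-\frac r2-2\|g_t\|\sum_{j=0}^J\mathbf 1_{E_j}.
$$
The vector $g_{t_j}$ is determined before the call, and $\|g_t-g_{t_j}\|\le r_j/2$. Hence
$$
\mathbb E\big[\|g_t\|\mathbf 1_{E_j}\big]\le\delta_j\big(\mathbb E\|g_{t_j}\|+r_j/2\big)\le\delta_j\big(\mathbb E\|g_t\|+2^jr\big).
$$
As $\sum_j2^j\delta_j\le1/8$, we obtain $\mathbb E\langle g_t,d_t\rangle\ge\frac34\mathbb E\|g_t\|-\frac34r$.

Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\langle g_t,d_t\rangle+\eta r/4$. Summing over $t$ yields
$$
\frac34\,\mathbb E\|\nabla f(\hat x)\|\le r+\frac{\Delta}{\eta H}\le2r .
$$
Thus $\mathbb E\|\nabla f(\hat x)\|\le8r/3=\varepsilon/3$, and Markov's inequality concludes. ∎

The lower bounds rely on four lemmas. From now on, $\rho=1/50$. Given $u_1,\dots,u_N$ in the unit ball of $\mathbb R^k$, we say that $y=(y_1,\dots,y_N)\in\mathbb R^{kN}$ *hits* link $i$ if $\|y_i-u_i\|\le\rho$. Let $j(y)$ be the largest index hit by $y$, or $0$ if there is none.

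**Lemma 13** (Hard function). *There is a universal $C_0$ such that, for all such $u_1,\dots,u_N$, there is a function $F$ with the following properties.*

1. *$F$ is $C_0$-smooth and $F(0)-\inf F\le C_0N$.*
2. *If $j(y)<N$, then $\|\nabla F(y)\|>\rho/2$.*
3. *For $0\le j<N$, there are continuous fields of vectors $a_j(y)$ and matrices $A_j(y)$, determined by $u_1,\dots,u_j$ alone, such that $\|A_j(y)\|\le C_0$ and*
$$
\nabla F(y)=a_j(y)+A_j(y)u_{j+1}\qquad\text{whenever }j(y)=j .
$$

*Proof.* Fix a non-increasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\Lambda=1+2\|\chi'\|_\infty$, $M=2(\Lambda+3)$ and $\varphi(z)=\chi(\|z\|^2/M^2)z$. Then $\|\varphi\|\le M$. The Jacobian $D\varphi$ is symmetric, has norm at most $\Lambda$, and equals the identity when $\|z\|\le M/2$. Define
$$
\psi_0=1,\qquad\psi_i=\chi\big(\|y_i-u_i\|^2/\rho^2\big),\qquad h_i=M+\langle u_i,\varphi(y_i)\rangle\in[0,2M],
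$$
and
$$
F(y)=\frac12\|y\|^2-\sum_{i=1}^N\psi_{i-1}h_i .
$$

For property 1, we have $F(0)\le0$ and $F\ge-2MN$. The functions $\psi_i,h_i$ and their first two derivatives are bounded in operator norm by universal constants. The Hessian of $F$ is therefore block tridiagonal with uniformly bounded blocks, so its norm is bounded by a universal constant.

For property 2, let $i$ be the first index with $\|y_i-u_i\|>\rho/2$. It exists because $y$ does not hit link $N$. Then $\psi_{i-1}=1$ and, with $h_{N+1}=0$,
$$
\nabla_{y_i}F=(1+\kappa)(y_i-u_i)+\big(\mathrm{Id}-D\varphi(y_i)\big)u_i,\qquad\kappa=-\frac2{\rho^2}\,\chi'\Big(\frac{\|y_i-u_i\|^2}{\rho^2}\Big)h_{i+1}\ge0 .
$$
If $\|y_i\|\le M/2$, the second term vanishes and the norm exceeds $\rho/2$. Otherwise the norm is at least $(M/2-1)-(1+\Lambda)=1$.

For property 3, define $a_j(y)+A_j(y)u$ as the gradient in $y$ of
$$
\frac12\|y\|^2-\sum_{i\le j}\psi_{i-1}h_i-\psi_j\big(M+\langle u,\varphi(y_{j+1})\rangle\big).
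$$
This expression is affine in $u$ and otherwise involves only $u_1,\dots,u_j$. Also, $\|A_j\|\le\Lambda+2M\|\chi'\|_\infty/\rho$. If $j(y)=j$, every $\psi_i$ with $i>j$ vanishes near $y$, so the expression with $u=u_{j+1}$ equals $F$ near $y$. ∎

We call a finitely supported law on pairs $(\theta,\nu)\in\mathbb R^k\times\mathcal N_k$ with $\|\theta\|\le r$ an *$(r,n,\gamma)$-hard prior* if both of the following hold.

- **(H1)** Any fixed point is within $\rho r$ of $\theta$ with probability at most $\gamma$.
- **(H2)** Consider any rule that sees $n$ observations $\theta+X_t$, with the $X_t$ i.i.d. of law $\nu$ given $(\theta,\nu)$, and lists at most $n$ points. Its list contains a point within $\rho r$ of $\theta$ with probability at most $1/4$.

The value $n=0$ is allowed, and (H2) is then vacuous.

**Lemma 14** (Direct sum). *There is a universal $C_1$ with the following property. Let $N=\lfloor\beta\Delta/(C_1\varepsilon^2)\rfloor\ge8$ and $T=T^*(\varepsilon)<\infty$, and put $\gamma=1/(8N(T+1))$. If a noise class has an $(r,n,\gamma)$-hard prior with $r\ge C_1\varepsilon$, then $T>N(n+1)/4$.*

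*Proof.* **The instance.** Draw $(\theta_i,\nu_i)_{i\le N}$ independently from the prior, and build $F$ from $u_i=\theta_i/r$. With $s=2\varepsilon/\rho$, set
$$
f(x)=\frac{C_0s^2}{\beta}F(y),\qquad y=\frac{\beta x}{C_0s}.
$$
Then $\nabla f(x)=s\nabla F(y)$ and $f$ is $\beta$-smooth. Its initial gap is at most $C_0^2s^2N/\beta$, which is at most $\Delta$ for $C_1$ large enough. By Lemma 13, every $\varepsilon$-stationary point hits link $N$. We describe queries in the variable $y$.

Given the parameters, draw independent samples $Y_{i,t}=\theta_i+X_{i,t}$ with $X_{i,t}\sim\nu_i$. At time $t$, a query $y$ with $j=j(y)<N$ receives
$$
s\big(a_j(y)+A_j(y)Y_{j+1,t}/r\big). \tag{6}
$$
If $j(y)=N$, it receives the exact gradient. The noise in Eq. (6) is $(s/r)A_j(y)X_{j+1,t}$, and $sC_0/r\le1$ for $C_1$ large enough. By Definition 1, this is an admissible oracle for every value of the parameters.

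Take an algorithm in dimension $kN$ that succeeds with probability at least $2/3$ on every instance, using $T$ queries. Denote its queries by $y^1,\dots,y^T$ and its output by $y^{T+1}$.

**An auxiliary run.** Run the algorithm with the same seed and the same samples, but now maintain a counter, starting from $\ell_0=0$. For $t\le T+1$, set $\ell_t=\ell_{t-1}+1$ if $\ell_{t-1}<N$ and $y^t$ hits link $\ell_{t-1}+1$. Otherwise set $\ell_t=\ell_{t-1}$. Answer as before, with $j(y^t)$ replaced by the largest index $j\le\ell_t$ hit by $y^t$, or by $0$ if there is none. Let $\tau_i$ be the first time at which the counter equals $i$. We set $\tau_0=0$, and $\tau_i=\infty$ if the counter never reaches $i$.

Let $\mathcal G_{i-1}$ be generated by the seed and by the parameters and samples of links $1,\dots,i-1$. In the auxiliary run, $\tau_{i-1}$ and all queries up to and including that time are $\mathcal G_{i-1}$-measurable. They are thus independent of $\theta_i$.

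Let $\mathcal B$ be the event that, for some $i$, a query $y^t$ with $t\le\min\{\tau_{i-1},T+1\}$ hits link $i$. By (H1),
$$
\mathbb P(\mathcal B)\le N(T+1)\gamma=1/8 .
$$
Outside $\mathcal B$, a query $y^t$ that hits link $i$ has $t>\tau_{i-1}$, and so $\ell_t\ge i$. Hence $j(y^t)\le\ell_t$ for all $t$, and the two runs coincide by induction. In particular, success outside $\mathcal B$ implies $\tau_N\le T+1$.

**Most links are slow.** Call link $i$ *fast* if $\tau_i<\infty$ and $\tau_i-\tau_{i-1}\le n$. Condition on $\mathcal G_{i-1}$, with $\tau_{i-1}<\infty$. Continue the auxiliary run for $n$ further queries, or until time $T+1$, with the counter frozen at $i-1$.

These queries depend on link $i$ only through the samples $Y_{i,t}$ with $\tau_{i-1}\le t<\tau_{i-1}+n$. They agree with the queries of the auxiliary run up to and including the first hit of link $i$. Their $i$-th blocks, multiplied by $r$, form a list as in (H2). Therefore each link is fast with probability at most $1/4$.

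Suppose that $T+1\le N(n+1)/2$. Then $\tau_N\le T+1$ forces at least $N/2$ links to be fast. By Markov's inequality, this has probability at most $1/2$. The success probability averaged over the prior is then at most $1/2+1/8<2/3$, a contradiction. Hence $T>N(n+1)/2-1\ge N(n+1)/4$. ∎

**Lemma 15** (Products are hard to guess). *Let $(u_j,\mathcal D_j)_{j\le m}$ be independent pairs of a parameter and its data. Assume that $\|u_j\|\le1$ and $\mathbb E\|u_j-\mathbb E[u_j\mid\mathcal D_j]\|^2\ge\alpha$, where $\alpha=1/625$. Then any estimator $(z_1,\dots,z_m)$ based on all the data satisfies*
$$
\mathbb P\Big(\sum_j\|z_j-u_j\|^2\le\rho^2m\Big)\le e^{-m/10^4}.
$$

*Proof.* Projecting each $z_j$ on the unit ball does not increase its error, so we may assume that $L_j=\|z_j-u_j\|^2\in[0,4]$. Condition on all the data and on any seed of the estimator. The $L_j$ are then independent, and the mean of $L_j$ is at least the posterior variance $v_j$ of $u_j$ given $\mathcal D_j$. The $v_j$ are independent, with means at least $\alpha$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
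$$
\mathbb E\,e^{-\sum_jL_j/4}\le\mathbb E\prod_j(1-v_j/8)\le e^{-m\alpha/8}.
$$
As $\rho^2=\alpha/4$, Markov's inequality bounds the probability by $e^{m\alpha/16-m\alpha/8}=e^{-m/10^4}$. ∎

**Lemma 16** (Existence of hard priors). *Let Assumption 5 hold, and suppose that $n^*(r)>n\ge0$. For $m\ge1$, put $r_m=2^{-1/p-1/2}m^{1/2-1/p}r$. There is a finitely supported prior on pairs $(\Theta,\nu)$, with $\|\Theta\|\le r_m$ and $\nu$ in the class, under which any estimator from $n$ observations is within $\rho r_m$ of $\Theta$ with probability at most $e^{-m/10^4}$.*

*Proof.* Choose a dimension $d$ in which every estimator from $n$ observations has worst-case risk above $(r/24)^2$. By Assumption 5, some $Z\in\mathcal N_d$ has a density. Consider the smoothed observations $\theta+X_t+Z_t$, where the $Z_t$ are independent copies of $Z$, independent of the $X_t$.

Let $K$ be the set of estimators for the smoothed problem with values in the ball of radius $r$. Averaging such an estimator over simulated $Z_t$ gives an estimator for the original problem. By Jensen's inequality, its risk is no larger. Every element of $K$ therefore has worst-case risk above $(r/24)^2$.

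We use Fan's minimax theorem [17] in the following form. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $P$ be a convex set. If $\mathcal R:K\times P\to\mathbb R$ is convex and lower semicontinuous in its first argument and affine in its second, then $\min_K\sup_P\mathcal R=\sup_P\min_K\mathcal R$.

View $K$ as a subset of $L^2$ of the standard Gaussian measure on $\mathbb R^{dn}$. It is closed, bounded and convex, hence weakly compact. Let $P$ be the set of finitely supported priors on $\{\|\theta\|\le r\}\times\mathcal N_d$, and let $\mathcal R$ be the average risk. The smoothed data have a density, so $\mathcal R$ is well defined on equivalence classes. It is convex in the estimator. It is also norm-continuous, by dominated convergence along almost everywhere convergent subsequences. It is therefore weakly lower semicontinuous. For $n=0$, $K$ is simply the ball.

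The minimax theorem yields a finitely supported prior whose Bayes risk is at least $(r/25)^2=\alpha r^2$. The posterior mean belongs to $K$, so this risk is the expected posterior variance.

Draw $m$ independent pairs $(\theta_j,\nu_j)$ from this prior, and put $\lambda=(2m)^{-1/p}/\sqrt2$. Take $\Theta=\lambda(\theta_1,\dots,\theta_m)$, with noise
$$
\lambda\big(X^{1}+Z^{1},\dots,X^{m}+Z^{m}\big),
$$
where $X^j\sim\nu_j$ and the copies $Z^j$ of $Z$ are all independent. This noise is in the class: apply Definition 2 to the $2m$ vectors, and then the contraction $(x,z)\mapsto(x+z)/\sqrt2$ to each pair. Finally, $\|\Theta\|\le\lambda\sqrt m\,r=r_m$, and Lemma 15 applies with $u_j=\theta_j/r$. ∎

**Proof of Theorem 6, lower bound.** Take $N,T,\gamma$ as in Lemma 14. The condition $\varepsilon\le c\sqrt{\beta\Delta}$ ensures that $N\ge8$. Set
$$
n=\lfloor4T/N\rfloor,\qquad m=\lceil10^4\ln(1/\gamma)\rceil,\qquad r=2^{1/p+1/2}\,m^{1/p-1/2}\,C_1\varepsilon .
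$$
Suppose that $n^*(r)>n$. Lemma 16 then gives a prior of radius $r_m=C_1\varepsilon$ under which each guess succeeds with probability at most $\gamma$. This implies (H1). It also implies (H2) by a union bound, since $n\gamma\le1/4$. Lemma 14 now gives $T>N(n+1)/4>T$, which is impossible.

Hence $T\ge N\,n^*(r)/4$. In particular, $T\ge N/4\ge2$. It follows that $1/\gamma\le64T^2\le T^8$, so $m\le C\ln T$ and $r\le C_p\,\varepsilon(\ln T)^{1/p-1/2}$. The monotonicity of $n^*$ gives Eq. (3). ∎

**Proof of Theorem 10.** We may assume that $T^*(\varepsilon)<\infty$. Take $N,\gamma$ as in Lemma 14, let $r\ge C_1\varepsilon$, and let $\theta=rv$ with $v$ uniform on $\{\pm k^{-1/2}\}^k$. Lemma 15 with no data shows that (H1) holds for large $k$. With zero noise and $n=0$, Lemma 14 gives the first claim.

For the second claim, use the noise of Eq. (4) and $n=\lfloor1/(1000I)\rfloor$. The observations are $V_tZ^{(k)}_t+U_tv$. We also reveal the pairs $(U_t,V_t)$, which are independent of $v$. By Markov's inequality, with probability at least $7/8$,
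$$
\sum_{t\le n}(U_t/V_t)^2\le8/1000 .
$$
Condition on values of these pairs that satisfy this bound. The $k$ coordinates are then independent problems, each about one uniform sign.

Let $\omega$ be the density of $Z_1$. The function $\sqrt\omega$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence
$$
\int\Big(\sqrt{\omega(z-h)}-\sqrt{\omega(z+h)}\Big)^2dz\le\pi^2h^2 .
$$
This squared Hellinger distance is subadditive over products, and its square root bounds total variation. For each coordinate, the two possible laws of the data are thus within total variation $\pi\sqrt{8/1000}<1/3$. Any test of the sign errs with probability at least $1/3$, so the Bayes squared error is at least $1/3$.

By Lemma 15, a list of $n$ points succeeds with probability at most $1/8+ne^{-k/10^4}$. This is at most $1/4$ for large $k$, which proves (H2). Lemma 14 concludes, since $n+1\ge c(1+1/I)$. ∎

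**Proof of Theorem 11.** For the upper bound, fix $\zeta>0$ and put $n=n_R(\zeta)$ and $h=n\zeta$. The integer $n$ is finite by dominated convergence. By its definition, $\mathbb E[R^2\mathbf 1_{R\le h}]\le n\zeta^2$ and $\mathbb E[R\mathbf 1_{R>h}]\le\zeta$.

The Euclidean norm is convex and non-decreasing in each non-negative coordinate. We apply symmetrization, and then replace the $\|X_t\|$ one at a time by independent copies $R_t$ of $R$:
$$
\mathbb E\Big\|\frac1n\sum_tX_t\Big\|\le\frac2n\,\mathbb E\Big(\sum_t\|X_t\|^2\Big)^{1/2}\le\frac2n\,\mathbb E\Big(\sum_tR_t^2\Big)^{1/2}\le2\sqrt{\frac{\mathbb E[R^2\mathbf 1_{R\le h}]}n}+2\,\mathbb E[R\mathbf 1_{R>h}]\le4\zeta .
$$
The empirical mean projected on the ball of radius $r$ has error at most $2r$, so its mean squared error is at most $8r\zeta$. Hence $n^*(r)\le n_R(r/4608)$, and Eq. (2) applies.

For the lower bound, let $\zeta=3C_1\varepsilon$ and $n=n_R(\zeta)-1$. If $n=0$, we use the first claim of Theorem 10. Otherwise, consider the function
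$$
h\mapsto n\,\mathbb E\min\{R/h,R^2/h^2\}.
$$
It is continuous, exceeds $1$ at $h=n\zeta$, and tends to $0$ at infinity. Choose $h>n\zeta$ where it equals $1$, and set $V=R/3$ and $U=\min\{R,R^2/h\}/3$. Then
$$
r=\mathbb E[U]=\frac h{3n}\ge C_1\varepsilon,\qquad I=\mathbb E\min\{1,R^2/h^2\}\le\frac1n .
$$
The noise of Eq. (4) is centered, and its norm is at most $\frac23R+\frac13\mathbb E[R]$. By convexity and Jensen's inequality, it belongs to $\mathcal N^R$. Theorem 10 gives $T^*(\varepsilon)\ge c\beta\Delta\varepsilon^{-2}(1+n)$, as required. ∎

**Proof of Theorem 12.** Constants may now depend on $a$ and $b$, and $r/\tau=\infty$ when $\tau=0$.

For the upper bound, let $\|\theta\|\le r\le\sigma$. Put
$$
q=\big(\min\{1,r/\tau\}/200\big)^{a'},\qquad\lambda=3\sigma(2/q)^{1/b}.
$$
Let $\Pi$ be the projection on the ball of radius $\lambda$. We estimate $\theta$ by averaging $\Pi(Y)$ over the observations $Y=\theta+S+W$. Since $\mathbb E[\Pi(S)]=0$ and $\mathbb E[W]=0$, the bias equals
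$$
\mathbb E\big[\Pi(S+\theta+W)-\Pi(S)-(\theta+W)\big].
$$
The integrand has norm at most $2(r+\|W\|)$. It vanishes unless $\|S\|>\lambda/3$ or $\|W\|>\lambda/3$. Because $\mathbb E\|W\|^b\le\tau^b\le\sigma^b$, this event has probability at most $q$. By Hölder's inequality, the bias has norm at most $2(rq+\tau q^{1/a'})\le r/50$.

Moreover,
$$
\mathbb E\|\Pi(Y)\|^2\le\lambda^{2-b}\,\mathbb E\|Y\|^b\le9\lambda^{2-b}\sigma^b\le C\sigma^2q^{1-2/b}.
$$
Hence $n^*(r)\le C(\sigma/r)^2q^{1-2/b}$, and Eq. (2) gives the upper bound.

For the lower bound, take $r=C_1\varepsilon$ and $q=\min\{1,2r/\tau\}^{a'}$. Let $B$ be a Bernoulli variable with parameter $q$, and set
$$
V=\sigma q^{-1/b}B,\qquad U=rB/q .
$$
The vector $S=VZ^{(k)}$ is symmetric and satisfies $\mathbb E\|S\|^b\le\sigma^b$. The vector $W=(U-r)v$ is centered. It is zero if $q=1$, and otherwise its $L^a$ norm is at most $2rq^{-1/a'}=\tau$. Thus Eq. (4) holds. Finally,
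$$
\frac1I=\frac{\sigma^2}{r^2}\,q^{1-2/b}=\frac{\sigma^2}{r^2}\max\Big\{1,\frac{\tau}{2r}\Big\}^{a'(2-b)/b},
$$
and Theorem 10 gives the matching lower bound. ∎
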